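\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Dir}{Dir}

\title{Consistency of shared kernel screening by exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives an elementary proof of Lock and Dunson's theorem that the
shared kernel test for equality of two distributions is consistent under
misspecification. The difficult case is the null hypothesis. There we average the
Bayes factor over permutations of the pooled sample, which removes both the
kernels and the true density from the problem and leaves a count of contingency
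tables. The proof uses no entropy bounds, test constructions or likelihood
expansions. It covers every Dirichlet prior, limiting weights on the boundary of
the simplex, and group sizes that grow at unrelated rates.
\end{abstract}

\noindent\emph{Some key words:} Bayes factor; Contingency table; Exchangeability;
Finite mixture; Misspecification; Two-sample test.

\section{Introduction}

\subsection{Motivation}

Genomic studies often compare two groups of subjects on thousands of variables
whose distributions are skewed or multimodal. For this purpose \citet{LD} model
both groups as mixtures of one dictionary of kernels, and compute the posterior
probability that the two weight vectors coincide. A finite dictionary will seldom
describe the data exactly, so the method needs a guarantee that survives
misspecification. Their main result, Theorem~3 of that article, provides one. The
posterior probability of equality tends to one if the groups have the same
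density, and to zero if the best approximations to the two densities differ.

We give a short, self-contained proof, based on the following observation. When
the groups have the same density, the pooled sample is exchangeable, however poor
the model may be. After averaging over permutations, the marginal likelihoods of
the two hypotheses become linear combinations of the same nonnegative functions
of the data. It is then enough to compare their coefficients, and these are prior
probabilities that involve neither the data nor the kernels.

\subsection{Related work}

The only earlier argument for the theorem that we know is that of \citet{LD}; we
refer to the arXiv version. It takes posterior concentration in a weighted
Hellinger distance from \citet{KV}, whose theory rests on covering numbers and
minimax tests, and transfers this to the weights. Under the null hypothesis it
then asserts that, in large samples,
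\begin{equation}\label{old}
\int_U L_0\,d\mu\int_U L_1\,d\mu\le\mu(U)\int_U L_0L_1\,d\mu ,
\end{equation}
where $L_0$ and $L_1$ are the group likelihoods, $\mu$ is the prior and $U$ is a
small ball about the limiting weights. No proof of \eqref{old} is given, and it
does not follow from a pointwise comparison of integrands. Given concentration,
it says that the Bayes factor against equality is asymptotically at most
$\mu(U)$, which is the null half of the theorem. Our proof uses neither
\eqref{old} nor the general concentration theory.

A common route to consistency of parametric Bayes factors is Laplace
approximation; see \citet{CK} for a review of the subject. Its regularity
conditions are not implied by the present hypotheses, as Remark~\ref{irregular}
shows. \citet{Holmes} prove consistency of a truncated P\'olya tree test, for
which the relevant counts are observed rather than latent. For an infinite
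mixture model, \citet[Appendix~B]{BGQ} leave consistency under the null
hypothesis open; we treat only finite dictionaries.

Our ingredients have precedents. \citet{CO}, in work on portfolio selection,
bound a ratio involving a Dirichlet mixture by expanding over index sequences and
comparing term by term. Averaging over permutations is a standard way to
construct e-values \citep{Koning,RW}, and \citet{GGG} use the distributions
induced on sufficient statistics to construct e-values for observed contingency
tables. Lemma~\ref{one} is the compactness argument of \citet{Wald}, in the
misspecified Bayesian setting of \citet{Berk}. What we add is the use of
permutation averaging on a latent table, restricted to nearly proportional rows,
to show that the Bayes factor vanishes.

\section{Model}

\subsection{Shared kernel mixtures}

Fix probability densities $f_1,\ldots,f_K$, with $K\ge2$, relative to a common
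measure. For $v\in[0,\infty)^K$ write $f_v=\sum_k v_kf_k$. The model is
$\mathbb F=\{f_\Pi:\Pi\in\mathbb S\}$, where $\mathbb S$ is the simplex of weights
$\Pi=(\pi_1,\ldots,\pi_K)$. The prior $\mu$ on $\mathbb S$ is $\Dir(\alpha)$, with
arbitrary $\alpha_1,\ldots,\alpha_K>0$. Put
\[
A=\alpha_1+\cdots+\alpha_K,\qquad a=\min(1,\alpha_1,\ldots,\alpha_K),
\]
and let $\|\cdot\|$ denote the maximum norm. We write $\pr$ for prior and posterior
probabilities within the model, and $\mathbb P$ and $\mathbb E$ for probability
and expectation under the true law of the data.

\subsection{Two-group screening}

Let $X=(x_1,\ldots,x_N)$ list the $N_0$ observations of group $0$ and then the
$N_1$ observations of group $1$. Let $L_i(\Pi)$ be the product of $f_\Pi(x_j)$
over group $i$. Under $H_0$ the groups share one weight vector drawn from $\mu$.
Under $H_1$ their weights $\Pi^{(0)}$ and $\Pi^{(1)}$ are drawn from $\mu$
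independently. The marginal likelihoods are
\begin{equation}\label{marginal}
m_0(X)=\int L_0L_1\,d\mu,\qquad m_1(X)=\int L_0\,d\mu\int L_1\,d\mu .
\end{equation}
Both are positive if $\sum_kf_k(x_j)>0$ for all $j$. We assume this throughout; it
holds almost surely under the hypotheses of Section~\ref{consistency}. With
$P_0=\pr(H_0)\in(0,1)$ and the Bayes factor $B=m_1(X)/m_0(X)$,
\begin{equation}\label{posterior}
\pr(H_0\mid X)=\frac{P_0}{P_0+(1-P_0)B}.
\end{equation}

Let $C=(c_1,\ldots,c_N)\in\{1,\ldots,K\}^N$ be the latent kernel memberships.
Multiplying out the likelihoods in \eqref{marginal} gives
\begin{equation}\label{expand}
m_h(X)=\sum_C\pr(C\mid H_h)\prod_{j=1}^Nf_{c_j}(x_j)\qquad(h=0,1).
\end{equation}
The memberships define a $2\times K$ table, whose row $\vec n^{(i)}$ counts the
members of group $i$ assigned to each kernel. Write
$\vec n=\vec n^{(0)}+\vec n^{(1)}$ for the column totals, and
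$\vec p_i=\vec n^{(i)}/N_i$ and $\vec p=\vec n/N$ for the proportions. The
memberships belong to the model only: the true densities need not be mixtures.

\section{Finite-sample bounds}

Consider the event that the rows of the table are nearly proportional,
\[
T_\delta=\{C:\|\vec p_0-\vec p_1\|\le\delta\}.
\]
Our first result concerns only the prior. Proofs for this section and the next are
in Appendix~\ref{proofs}.

\begin{lemma}\label{count}
There is a constant $\kappa$, depending only on $\alpha$, such that if
$1/\min(N_0,N_1)\le\delta\le1/(2K)$ then, for every value of the column totals,
\[
\pr(\vec n,T_\delta\mid H_1)\le\kappa\,\delta^{a(K-1)}\pr(\vec n\mid H_0).
\]
\end{lemma}

The reason is easiest to see when $K=2$, $\alpha=(1,1)$ and $N_0\le N_1$. Each
table then has probability $1/\{(N_0+1)(N_1+1)\}$ under $H_1$, and each $\vec n$
has probability $1/(N+1)$ under $H_0$. At most $2\delta N_0+1$ tables with totals
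$\vec n$ satisfy $T_\delta$, so the ratio of the two probabilities in the lemma is
at most $6\delta$.

Averaging \eqref{expand} over permutations turns Lemma~\ref{count} into a bound
on the Bayes factor.

\begin{corollary}\label{exch}
If $x_1,\ldots,x_N$ are exchangeable under $\mathbb P$, and $\delta$ is as in
Lemma~\ref{count}, then
\[
\mathbb E\{B\,\pr(T_\delta\mid X,H_1)\}\le\kappa\,\delta^{a(K-1)}.
\]
\end{corollary}

The bound is the same for all dictionaries and all exchangeable laws. To prove
that $B\to0$, it therefore suffices to show that the posterior under $H_1$
eventually favours $T_\delta$ for each fixed $\delta$. No rate of concentration is
needed.

\section{Consistency}\label{consistency}

Say that a density $f$ has \emph{limiting weights} $\Pi^*$ if the
Kullback--Leibler divergence $\KL(f\,\|\,f_\Pi)$ is finite at $\Pi^*$ and strictly
larger at every other $\Pi\in\mathbb S$. This is the hypothesis of \citet{LD}: the
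density $f^*=\operatorname{argmin}_{g\in\mathbb F}\KL(f\,\|\,g)$ is well defined,
and only one weight vector represents it. The kernels need not be linearly
independent, and entries of $\Pi^*$ may vanish. We begin with one group.

\begin{lemma}\label{one}
Let $x_1,x_2,\ldots$ be independent with a density $f$ that has limiting weights
$\Pi^*$. Let $L(\Pi)=\prod_{j\le n}f_\Pi(x_j)$, and let $q=L/\int L\,d\mu$ be the
posterior density relative to $\mu$. For every open neighbourhood $U$ of $\Pi^*$,
almost surely, $\sup_{\mathbb S\setminus U}q\to0$ as $n\to\infty$.
\end{lemma}

In particular, the posterior probability of $U$ tends to one. The two-group result
follows from Corollary~\ref{exch} and Lemma~\ref{one}.

\begin{theorem}[Lock and Dunson]\label{main}
Let the two groups be independent random samples from densities $f^{(0)}$ and
$f^{(1)}$ that have limiting weights $\Pi^{*(0)}$ and $\Pi^{*(1)}$, and put
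$f^{*(i)}=f_{\Pi^{*(i)}}$. Let $N_0,N_1\to\infty$.
\begin{enumerate}
\item[(i)] If $f^{(0)}=f^{(1)}$, then $\pr(H_0\mid X)\to1$ in probability.
\item[(ii)] If $f^{*(0)}\ne f^{*(1)}$, then $\pr(H_0\mid X)\to0$ almost surely.
\end{enumerate}
\end{theorem}

\citet{LD} hold $N_0/N$ fixed, which is unnecessary here. They do not name a mode
of convergence. The result they invoke, Corollary~2.1 of \citet{KV}, gives
convergence in mean, and for posterior probabilities this is equivalent to
convergence in probability. Theorem~\ref{main} thus contains their statement.

\begin{remark}\label{irregular}
The theorem includes irregular problems even for normal kernels. Take $K=2$, let
$f_1$ and $f_2$ be centred normal densities with variances $1$ and $4$, and let
$f^{(0)}=f^{(1)}=f_1$. The limiting weights $(1,0)$ lie on the boundary, where the
prior density may be zero or infinite, and the Fisher information there is
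$\int f_2^2/f_1-1=\infty$. Such cases need no separate treatment below.
\end{remark}

\appendix
\section{Proofs}\label{proofs}

\subsection{Proof of Lemma~\ref{count}}

\begin{proof}
We write $\lesssim$ and $\asymp$ for one-sided and two-sided bounds up to positive
constants depending only on $\alpha$. Fix $\vec n$, and label the groups and
kernels so that $N_0\le N_1$ and $p_K\ge1/K$.

For $b>0$ and integers $j\ge0$ let $w_b(j)=\Gamma(j+b)/\{\Gamma(b)\,j!\}$. By
Stirling's formula $w_b(j)\asymp(1+j)^{b-1}$ for
$b\in\{\alpha_1,\ldots,\alpha_K,A\}$. Since $1+\max(j,l)$ and $1+j+l$ are within a
factor of two,
\begin{equation}\label{w}
\frac{w_b(j)\,w_b(l)}{w_b(j+l)}\asymp\{1+\min(j,l)\}^{b-1}.
\end{equation}
Under $H_0$ the totals have the Dirichlet-multinomial probability
$\prod_kw_{\alpha_k}(n_k)/w_A(N)$. Under $H_1$ the two rows are independent, with
probabilities of the same form. Put $s=1+N_0$ and
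$t_k=1+\min(n_k^{(0)},n_k^{(1)})\le s$. Applying \eqref{w} to each column and to
the group sizes gives
\begin{equation}\label{table}
\frac{\pr(\vec n^{(0)},\vec n^{(1)}\mid H_1)}{\pr(\vec n\mid H_0)}
\asymp s^{1-A}\prod_{k=1}^Kt_k^{\alpha_k-1}
= s^{1-K}\prod_{k=1}^K\Big(\frac{t_k}{s}\Big)^{\alpha_k-1}
\le s^{1-K}\prod_{k=1}^K\Big(\frac{t_k}{s}\Big)^{a-1}.
\end{equation}

On $T_\delta$ both $\vec p_0$ and $\vec p_1$ are within $\delta$ of their convex
combination $\vec p$. Hence $p_{0K},p_{1K}\ge1/(2K)$, so $t_K/s\ge1/(2K)$, and
\eqref{table} is $\lesssim\prod_{k<K}(s^{-a}t_k^{a-1})$.

It remains to sum over tables. Given $\vec n$, a table is determined by its
entries $n_k^{(0)}$ with $k<K$. On $T_\delta$ each of these lies within
$\delta N_0$ of $N_0p_k$, so it takes at most $2\delta N_0+1\le3\delta s$ values,
and at most two of these give the same $t_k$. Since $t^{a-1}$ is nonincreasing,
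\[
\frac{\pr(\vec n,T_\delta\mid H_1)}{\pr(\vec n\mid H_0)}
\lesssim\Big(2s^{-a}\sum_{1\le t\le3\delta s}t^{a-1}\Big)^{K-1}
\le\Big\{\frac{2(3\delta)^a}{a}\Big\}^{K-1}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{exch}}

\begin{proof}
By Bayes' rule,
\[
B\,\pr(T_\delta\mid X,H_1)
=\frac{1}{m_0(X)}\sum_{C\in T_\delta}\pr(C\mid H_1)\prod_{j=1}^Nf_{c_j}(x_j).
\]
Average this over the $N!$ orderings of $X$; by exchangeability its expectation is
unchanged. The average of $\prod_jf_{c_j}(x_j)$ depends on $C$ only through
$\vec n$. Call it $g_{\vec n}(X)\ge0$. The denominator $m_0(X)$ is symmetric by
\eqref{marginal}, so it equals its own average, which we read from
\eqref{expand}. Thus, by Lemma~\ref{count},
\[
\mathbb E\{B\,\pr(T_\delta\mid X,H_1)\}
=\mathbb E\left\{\frac{\sum_{\vec n}\pr(\vec n,T_\delta\mid H_1)\,g_{\vec n}(X)}
{\sum_{\vec n}\pr(\vec n\mid H_0)\,g_{\vec n}(X)}\right\}
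\le\kappa\,\delta^{a(K-1)}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{one}}

\begin{proof}
Put $f^*=f_{\Pi^*}$ and $\ell(v)=\int f\log(f_v/f^*)$ for $v\in[0,\infty)^K$. This
is well defined in $[-\infty,\infty)$, because $\log(f_v/f^*)$ is bounded above by
the $f$-integrable function $f_v/f+\log(f/f^*)$.

If $\Pi\in\mathbb S\setminus U$, then
$\ell(\Pi)=\KL(f\,\|\,f^*)-\KL(f\,\|\,f_\Pi)<0$. By monotone convergence,
$\ell(v)<0$ for $v=\Pi+(\epsilon,\ldots,\epsilon)$ with $\epsilon>0$ small, and
$f_{\Pi'}\le f_v$ whenever $\|\Pi'-\Pi\|<\epsilon$. By compactness there are
finitely many such $v$ with the property that every $f_\Pi$,
$\Pi\in\mathbb S\setminus U$, is bounded by one of the $f_v$. Choose $\gamma>0$
with $\ell(v)<-2\gamma$ for all of them. By the strong law of large numbers,
almost surely for all large $n$,
\[
\sup_{\mathbb S\setminus U}L\le e^{-2\gamma n}L(\Pi^*).
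\]
The simplex $G=e^{-\gamma}\Pi^*+(1-e^{-\gamma})\mathbb S\subset\mathbb S$ has
$\mu(G)>0$, and $f_\Pi\ge e^{-\gamma}f^*$ for $\Pi\in G$. Therefore
$\int L\,d\mu\ge\mu(G)e^{-\gamma n}L(\Pi^*)$. As $L(\Pi^*)>0$ almost surely, we
conclude that $\sup_{\mathbb S\setminus U}q\le e^{-\gamma n}/\mu(G)$ for all
large $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

\begin{proof}
Let $q_i=L_i/\int L_i\,d\mu$, the posterior density of $\Pi^{(i)}$ under $H_1$. By
\eqref{posterior}, we must show that $B\to0$ in case (i) and $1/B\to0$ in
case (ii).

(i) Let $\Pi^*$ be the common limiting weights, and fix $0<\delta\le1/(2K)$. By
Lemma~\ref{one}, almost surely,
\[
\pr(\|\Pi^{(i)}-\Pi^*\|\ge\delta/4\mid X,H_1)\to0\qquad(i=0,1).
\]
Given $X$, $C$ and $H_1$, the law of $\Pi^{(i)}$ is $\Dir(\alpha+\vec n^{(i)})$.
Whatever $C$ is, its $k$th coordinate has mean within $A/N_i$ of $p_{ik}$ and
variance at most $1/N_i$. Chebyshev's inequality, averaged over $C$, gives
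\[
\pr(\|\Pi^{(i)}-\vec p_i\|\ge\delta/4\mid X,H_1)\to0\qquad(i=0,1).
\]
By the triangle inequality, $\pr(T_\delta\mid X,H_1)\to1$ almost surely. The pooled
observations are independent and identically distributed, so Corollary~\ref{exch}
applies once $N_0,N_1\ge1/\delta$. For $\epsilon>0$, Markov's inequality yields
\[
\mathbb P(B>\epsilon)\le
\mathbb P\{\pr(T_\delta\mid X,H_1)<1/2\}+\frac{2\kappa\,\delta^{a(K-1)}}{\epsilon}.
\]
Letting $N_0,N_1\to\infty$ and then $\delta\to0$ shows that $B\to0$ in probability.

(ii) Since $\Pi^{*(0)}\ne\Pi^{*(1)}$, these points have disjoint open
neighbourhoods $U_0$ and $U_1$. Every point of $\mathbb S$ lies outside at least
one of them, and $\int q_i\,d\mu=1$. Hence, by \eqref{marginal} and
Lemma~\ref{one}, almost surely,
\[
\frac1B=\int q_0q_1\,d\mu
\le\sup_{\mathbb S\setminus U_0}q_0+\sup_{\mathbb S\setminus U_1}q_1\to0.\qedhere
\]
\end{proof}

\end{document}
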